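\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calg}{\mathcal{G}}

\title{A Sharp Threshold for Worst-Case Posterior Inference in Topic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Samplers such as mixed Hamiltonian Monte Carlo (M-HMC) apply to posteriors with both discrete and continuous variables. However, even for the posterior of one document under a topic model, it has been unknown which priors admit an efficient sampler. In this paper, we settle this question for worst-case topics and documents, when the topic weights are i.i.d.\ with a fixed regular density. If the density is log-concave, inference takes polynomial time, given oracles for the prior. For every other such density, it is NP-hard to sample approximately, to estimate the posterior mean within a small constant, or to estimate the marginal likelihood within an exponential factor. In particular, latent Dirichlet allocation (LDA) is hard for every fixed parameter $\alpha<1$, which answers a question of Sontag and Roy, and the correlated topic model (CTM) is hard even with isotropic covariance. We also locate the critical window of LDA, prove an unconditional exponential lower bound for single-site samplers, and extend the hardness of sampling to Bayesian logistic regression (BLR). Under the noisy 3-XOR assumption, we show that CTM with general covariance remains hard on documents generated by the model itself.
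\end{abstract}

\section{Introduction}

Many Bayesian models combine continuous parameters with discrete latent variables. Hamiltonian Monte Carlo (HMC)~\cite{neal} handles the continuous part, and several extensions bring the discrete part into the dynamics~\cite{pakman,nishimura,zhou}. Among them, Zhou's M-HMC~\cite{zhou} applies to arbitrary finite discrete spaces. It performs well on variable selection in BLR and on the posterior of a document under CTM~\cite{ctm}, where a specialized Gibbs sampler sometimes reports different posterior means. However, experiments cannot tell us whether such failures belong to the sampler or to the model. For that we need to know which models admit a sampler that is efficient on all inputs.

One common explanation of the difficulty of CTM is its non-conjugate prior. Yet the question is also open for the conjugate model, LDA~\cite{lda}. Sontag and Roy~\cite{sontag} observed that sampling is easy when the Dirichlet parameter $\alpha$ exceeds 1, because the posterior of the topic proportions is then log-concave. They proved hardness when $\alpha$ is extremely small as a function of the input size, and left the general question open. The gap contains values in everyday use, such as $\alpha=0.1$, or $\alpha=50/K$ for a large number $K$ of topics~\cite{griffiths}.

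In this paper, we close this gap as part of a classification of priors with i.i.d.\ topic weights. Under a mild regularity condition, and unless $\mathrm{NP}=\mathrm{RP}$, worst-case inference is tractable exactly when the density of a topic weight is log-concave. The new part is the hardness. We show that a document can tie topics together so as to amplify any failure of log-concavity, however small, into an almost binary variable. In Section~\ref{sec:theory}, we review earlier work, state the classification, give an unconditional lower bound that covers M-HMC with exact integration, and illustrate the mechanism on a cycle of topics. We prove further results for LDA, BLR and CTM in Section~\ref{sec:models}, before concluding in Section~\ref{sec:disc}. Complete proofs are in the supplement.

\section{The Log-Concavity Threshold}\label{sec:theory}

Our goal is to determine the complexity of the posterior $p(z,\theta\,|\,w)$ of the discrete topic assignments $z$ and continuous topic proportions $\theta$ of one document $w$.

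\subsection{Review of topic models and of known complexity results}

A model has $K$ topics, given as the rows of a rational stochastic matrix $\beta$. We draw $\eta_1,\dots,\eta_K$ independently from a density $f$ and set
\[
\gamma_k=e^{\eta_k},\qquad \theta=\gamma/|\gamma|,\qquad |\gamma|=\textstyle\sum_k\gamma_k .
\]
For $i=1,\dots,N$ we then draw $z_i\sim\text{Categ}(\theta)$ and $w_i\sim\text{Categ}(\beta_{z_i})$. The topic weights $\gamma_k$ have density $\rho(x)=f(\log x)/x$. We call the prior \textit{regular} if $f$ is continuous, positive, and tends to 0 at $\pm\infty$. Two regular priors are of particular interest.
\begin{itemize}
\item LDA has $\rho(x)\propto x^{\alpha-1}e^{-x}$, which is log-concave if and only if $\alpha\ge1$.
\item CTM with prior $N(0,\sigma^2I)$ on $\eta$ has $(\log\rho)''(x)=(\sigma^2-1+\log x)/(\sigma x)^2$. This $\rho$ is not log-concave for any $\sigma$, although $f$ is.
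\end{itemize}
The input is a pair $(\beta,w)$ with $p(w)>0$. We call a task \textit{hard} if a randomized polynomial-time algorithm for it would imply $\mathrm{NP}=\mathrm{RP}$. Estimates are required to be correct with probability $2/3$.

Besides the results above, \cite{sontag} proved hardness of MAP inference in LDA. Exact computation of $p(w)$ is \#P-hard~\cite{maennel}. Neither result implies hardness of approximate sampling. \cite{arora} gave algorithms that recover sparse topic proportions under a conditioning assumption on $\beta$. Our reduction combines two earlier ideas: covering problems, as used in~\cite{sontag}, and gadgets with two phases, as used by Sly~\cite{sly} for the hard-core model. What we add is a way to build such gadgets from an arbitrary non-log-concave regular prior.

\subsection{The general framework: documents as products of linear forms}\label{sec:framework}

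A \textit{form} is a nonzero linear function of $x\in\R^K$ with nonnegative rational coefficients. Every product $P$ of $N$ forms is the likelihood of a document, up to a constant. To see this, create a word for each distinct form, and let its column of $\beta$ be the coefficient vector divided by a large common integer $D$. Give each topic a private word that carries its remaining probability, and let $w$ list the factors of $P$. Then $p(w)=D^{-N}\E P(\theta)$. Given $\theta$ and $w$, each $z_i$ selects one term of its form, with probability proportional to the value of that term.

The normalization of $\theta$ couples all topics. We remove it with a latent scale, as is usual for normalized random measures~\cite{james}. For $R>0$, consider the measure
\begin{equation}\label{eq:lift}
P(x)\,e^{-R|x|}\prod_{k=1}^K\frac{f(s+\log x_k)}{x_k}\,\mathrm dx\,\mathrm ds,\qquad s\in\R,\ x\in(0,\infty)^K .
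\end{equation}
In the variables $\gamma=e^sx$ and $G=|x|$, it equals $P(\theta)\rho^{\otimes K}(\mathrm d\gamma)\,G^{N-1}e^{-RG}\mathrm dG$. Its total mass is therefore $\Gamma(N)(D/R)^Np(w)$. After normalization, $\theta=x/|x|$ has the posterior distribution, and $G$ is an independent gamma variable with shape $N$ and rate $R$. Given $s$, groups of topics that share no word are independent.

\subsection{Log-concavity decides tractability}

\begin{theorem}\label{thm:main}
\textbf{(Dichotomy)} Fix a regular prior.
\begin{enumerate}
\item[(i)] Suppose $\rho$ is log-concave. Given oracles for $\rho$ and its quantiles, one can sample the posterior within total variation $\varepsilon$, estimate $\E[\theta|w]$ within $\ell_1$ distance $\varepsilon$, and estimate $p(w)$ within relative error $\varepsilon$. The number of real arithmetic operations is polynomial in the input size and $1/\varepsilon$.
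\item[(ii)] Suppose $\rho$ is not log-concave. There are constants $c,C>0$, depending on the prior, for which each of the following tasks is hard:
\begin{enumerate}
\item[(S)] sampling $z$ within total variation $0.9$ of $p(z|w)$;
\item[(M)] estimating $\E[\theta|w]$ within $\ell_1$ distance $c$;
\item[(E)] estimating $p(w)$ within a factor $e^{cK}$.
\end{enumerate}
This holds even if $N\le CK$, every word has positive probability under at most two topics, and every topic is supported on at most eight words.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
Part (i) reduces to log-concave integration~\cite{ak,lv}. Part (ii) has three steps.

\paragraph{Making a bit} Since $\rho$ is not log-concave, $\rho(a+u)\rho(a-u)>\rho(a)^2$ for some $a>u>0$. A cycle of repeated words confines $2m+2$ topic weights near a segment on which the likelihood of these words is constant. Along the segment, the prior raises this violation to the power $m$. The posterior then concentrates near the two ends.

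\paragraph{Fixing the scale} The violation may occur only at some scales, and the likelihood does not depend on the scale. We add topics whose prior factors force $s$ in~\eqref{eq:lift} to be near the required value.

\paragraph{Encoding a graph} We use one cycle for each vertex of a cubic graph and one word for each edge. The topic assignments of the edge words select a vertex cover. One more word per vertex makes large covers exponentially unlikely. Each task then approximates the minimum size of a cover.
\end{proof}

\subsection{Single-site samplers mix exponentially slowly}

Consider a sampler on $(z,\theta)$, possibly with auxiliary variables, which composes steps according to a schedule chosen independently of its state. We call it \textit{single-site} if all steps preserve one fixed extension of the posterior and each step changes at most one $z_i$. Steps that can change $z$ are \textit{discrete updates}. This covers Gibbs sampling, collapsed Gibbs sampling, and HMC-within-Gibbs. It also covers M-HMC with Laplace momentum~\cite[Algorithm 1]{zhou} when the continuous dynamics is integrated exactly. For these samplers we need no complexity assumption.

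\begin{theorem}\label{thm:slow}
Fix a regular prior for which $\rho$ is not log-concave. There are $c>0$ and inputs as in Theorem~\ref{thm:main}(ii), with $K\to\infty$, having the following property. From some initial distribution of density at most 3 with respect to the posterior, every single-site sampler needs $e^{cK}$ discrete updates to come within total variation $1/4$.
\end{theorem}

\subsection{Illustrative application to a cycle of topics}\label{sec:demo}

Take LDA with $2m$ topics arranged in a cycle. Each pair of neighbors shares a word, and the document repeats every word $R$ times. The likelihood $\prod_j(\theta_j+\theta_{j+1})^R$ is maximal on the whole segment
\[
\theta=\tfrac1m(t,1-t,t,1-t,\dots,t,1-t),\qquad 0\le t\le1 .
\]
On this segment the prior density is proportional to $(t(1-t))^{m(\alpha-1)}$. For $\alpha>1$ it peaks in the middle, and for $\alpha=1$ it is flat. For $\alpha<1$ and $m\ge2/(1-\alpha)$ it is not integrable at the ends. For large $R$, the posterior is then nearly a fair coin toss between the odd and the even topics.

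Merging $m$ topics adds their parameters $\alpha$, which makes the prior smoother. Tying them adds their exponents $\alpha-1$. This is why the threshold is at 1.

\section{Further Results for Three Models}\label{sec:models}

\subsection{Latent Dirichlet Allocation (LDA)}

Theorem~\ref{thm:main} covers every fixed $\alpha$. A quantitative analysis of the cycle allows $\alpha$ to depend on $K$, and shows that the transition occurs at $1-\alpha=K^{-1+o(1)}$.

\begin{theorem}\label{thm:lda}
Consider LDA with a symmetric parameter $\alpha=\alpha_K\le1$, and fix $C,\epsilon>0$.
\begin{enumerate}
\item[(i)] If $\alpha\ge\max\{1/2,\,1-C/K\}$, the conclusions of Theorem~\ref{thm:main}(i) hold.
\item[(ii)] If $2^{-K}\le\alpha\le1-K^{-1+\epsilon}$ for all large $K$, then (S) is hard, (M) is hard for an absolute constant $c$, and estimating $p(w)$ within a factor 2 is hard.
\end{enumerate}
\end{theorem}

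Part (ii) includes $\alpha=1/K$ and $\alpha=50/K$. Its documents have length polynomial in $K$, and its words may be shared by many topics.

\subsection{Variable Selection in Bayesian Logistic Regression (BLR)}

Tying also works in regression, where it needs no regularity of the prior. Consider logistic regression with i.i.d.\ coefficients $b_j\sim\rho$. The variable selection model of~\cite{zhou} corresponds to $\rho=\frac12\delta_0+\frac12N(0,25)$. Hardness is known for optimization with concave penalties~\cite{chen}. The next result concerns sampling. We call a measure log-concave if it is a point mass or has a log-concave density.

\begin{theorem}\label{thm:blr}
Fix any probability measure $\rho$ on $\R$ that is not log-concave. Given rational covariates and binary labels, it is hard to output a vector that can be coupled to lie within Euclidean distance 1 of a posterior draw of $b$ with probability at least $0.1$.
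\end{theorem}

This covers spike-and-slab, horseshoe and Student priors. For every prior that it does not cover, the posterior is log-concave.

\subsection{Correlated Topic Model (CTM)}

The documents above are chosen adversarially. For CTM with a general prior $\eta\sim N(0,\Sigma)$, hardness persists when the model is correct.

In \textit{noisy 3-XOR}, a secret $\sigma\in\{\pm1\}^n$ is drawn uniformly. An equation consists of a uniform triple $e\subset\{1,\dots,n\}$ and the sign $\prod_{i\in e}\sigma_i$, flipped with probability $\nu$. We use the following standard assumption~\cite{alekhnovich,abw}: for some fixed rational $\nu\in(0,1/2)$, no polynomial-time algorithm recovers $\sigma$ from $n^{1.4}$ independent equations with probability bounded away from 0. Cryptographic assumptions were previously used for posterior sampling with diffusion priors~\cite{gupta}.

\begin{theorem}\label{thm:ctm}
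Under the noisy 3-XOR assumption, there is an explicit sequence of CTMs, with positive definite $\Sigma$ whose entries are bounded by 4, and of document lengths $N\le K$, with the following property. No polynomial-time algorithm, given a document $w$ drawn from the model, outputs $z'$ such that $(z',w)$ is within total variation $0.9$ of $(z,w)$ for all large models in the sequence.
\end{theorem}

\section{Discussions and Conclusions}\label{sec:disc}

Our results show that: (1) For regular priors with i.i.d.\ topic weights, worst-case tractability is decided by log-concavity of the weights, unless $\mathrm{NP}=\mathrm{RP}$. Conjugate and non-conjugate priors occur on both sides of the threshold. (2) On the hard side, no schedule of discrete updates rescues a single-site sampler. (3) Under a standard assumption, correlations between topics can make inference hard for typical documents.

The lower bounds are asymptotic in the number of topics or coefficients, so they are consistent with the good performance of M-HMC on ten topics in~\cite{zhou}. We have not determined whether LDA with $\alpha<1$ admits a polynomial-time sampler for arbitrary topics when the document is drawn from the model.

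\section*{Broader Impact}

This work is theoretical. It shows that reliability claims for general inference software need assumptions on the data or on the topics, even for widely used priors. It does not imply that any particular analysis is inaccurate.

\appendix
\begin{center}
\Large Supplement for ``A Sharp Threshold for Worst-Case Posterior Inference in Topic Models''
\end{center}

We use two published results.

\begin{itemize}
\item[(F1)] \cite{ak,lv} Let $g$ be a log-concave function on a cube or simplex of dimension at most $K$, given by an evaluation oracle, with $\max g/\min g\le e^A$. With $\mathrm{poly}(K,A,1/\varepsilon)$ operations, one can sample from the normalized $g$ within total variation $\varepsilon$, and estimate $\int g$ within relative error $\varepsilon$ with probability $1-\varepsilon$.
\item[(F2)] \cite{alimonti} Minimum vertex cover and maximum cut are APX-hard on cubic graphs. Hence, for some $\delta_0\in(0,1)$, it is NP-hard to approximate either value within $\delta_0n$ on cubic graphs with $n$ vertices.
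\end{itemize}
Throughout, $n$ is sufficiently large.

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Proof of the Theorem}

\subsubsection*{The log-concave case}

Scale each form of the document to have largest coefficient 1. Then $P(\theta)\le1$. Restricting to $\gamma\in[1,2]^K$ gives $\E P(\theta)\ge Z_0:=(\int_1^2\rho)^K(2K)^{-N}$.

Let $q=\varepsilon Z_0/(2K)$, and let $a,b$ be the $q$ and $1-q$ quantiles of $\rho$. Restricting $\gamma$ to $[a,b]^K$ loses at most a fraction $\varepsilon$ of the posterior mass. A log-concave density is bounded, has a finite mean, and is a concave function of its distribution function. So $a\ge q/C$, $b\le C/q$, and $q/C\le\rho\le C$ on $[a,b]$, for a constant $C$.

Let $\mathcal U$ be the set of integer powers of $1+1/N$ in $[N/(Kb),(N+1)/(Ka)]$. Its size is polynomial. For $u\in\mathcal U$, define
\[
g_u(\gamma)=u^NP(\gamma)e^{-u|\gamma|}\prod_k\rho(\gamma_k)\quad\text{on the cube }[a,\min\{b,(N+2)/u\}]^K,
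\]
and $g_u=0$ elsewhere. Each $g_u$ satisfies (F1) with polynomial $A$, so we can integrate and sample $g=\sum_ug_u$ to any inverse polynomial accuracy.

For every $\gamma\in[a,b]^K$, some $u\in\mathcal U$ satisfies $N\le u|\gamma|\le N+1$, and $\gamma$ lies in the cube of this $u$. Since $y^Ne^{-y}\le(N/e)^N$, we obtain
\[
e^{-1}\le\frac{g(\gamma)}{(N/e)^NP(\theta)\prod_k\rho(\gamma_k)}\le|\mathcal U| .
\]
Rejection sampling from $g$ therefore gives the restricted posterior of $\gamma$, with acceptance probability at least $1/(e|\mathcal U|)$. We then draw $z$ given $\theta$. The acceptance rate and $\int g$ determine $p(w)$ up to the truncation error, and averaging samples estimates $\E[\theta|w]$. Rescaling $\varepsilon$ proves (i).

\subsubsection*{The hard instances}

Suppose $\rho$ is not log-concave. Let $\xi$ be uniform on $\{0,1\}$. Call a pair $(X,Y)$ of nonnegative random variables an \textit{$\varepsilon$-bit} if
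\[
|\E X^aY^b-\E\,\xi^a(1-\xi)^b|\le\varepsilon\quad\text{for all integers }a,b\ge0\text{ with }a+b\le5 .
\]
Fix $0<\delta\le\delta_0/4$ and a rational $\lambda>0$ with
\begin{equation}\label{eq:lambda}
16\lambda\le\delta,\qquad\lambda^\delta\le1/36 .
\end{equation}
Since $\log\rho$ is continuous, it is not midpoint concave. Multiplying all weights by a constant does not change $\theta$, so we may assume that
\begin{equation}\label{eq:violation}
\rho(1+r')\rho(1-r')>\rho(1)^2\quad\text{for some }r'\in(0,1).
\end{equation}

A \textit{cycle block} has topics $0,\dots,2m+1$, a rational parameter $r\in(0,1)$, and the forms
\begin{align*}
L_0&=\tfrac12(rx_0+x_1), & L_j&=\tfrac12(x_j+x_{j+1})\quad(1\le j<2m),\\
L_{2m}&=\tfrac12(x_{2m}+rx_{2m+1}), & L_{2m+1}&=(1-\tfrac r2)(x_0+x_{2m+1}).
\end{align*}
These forms sum to $|x|$. Each $L_j$ takes a constant value $c_j>0$ on the line $x(t)$ given by
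\[
x_0=1+t,\qquad x_j=1+(-1)^jrt\quad(1\le j\le2m),\qquad x_{2m+1}=1-t .
\]
The block contributes $x_0x_{2m+1}\prod_jL_j^{Rc_j}$ to the document. Its \textit{outputs} are $X=x_0/2$ and $Y=x_{2m+1}/2$. A \textit{scale block} has two topics with weights $x,x'$, and contributes $x^{Rv}(x')^{Rv'}$ for positive rationals $v,v'$. We choose $R$ so that all exponents are integers.

Let $H$ be a cubic graph on $n$ vertices, and let $\tau$ be its minimum vertex cover size. The base document $w_0$, of length $N_0$, consists of one cycle block for each vertex and $Bn$ scale blocks, on disjoint sets of topics. The full document $w$ also contains the $5n/2$ factors of
\begin{equation}\label{eq:Pi}
\Pi=\prod_{ij\in E(H)}(X_i+X_j)\prod_{i=1}^n(\lambda X_i+Y_i).
\end{equation}
The parameters $r,m,v,v',R,B$ will be constants that depend only on the prior and $\delta$. Thus $K$ and $N$ are both of order $n$, and the reduction never evaluates $f$. Every word involves at most two topics. Topic 0 of a cycle block has the largest support: three words of $w_0$, four words of $\Pi$, and its private word.

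Let $\PP_0$ and $\PP$ be the normalized measures~\eqref{eq:lift} for $w_0$ and $w$. Then $\PP\propto\Pi\,\PP_0$.

\subsubsection*{Fixing the scale}

Choose $r,m,s_0$ by Lemma~\ref{lem:cycle}, then $v,v'$ by Lemma~\ref{lem:scale}, and then $R$ large enough for both lemmas. Put $\calg=[-s_0,s_0]$. Given $s\in\calg$, the outputs of the cycle blocks are independent $\lambda^2$-bits under $\PP_0$.

In the notation of these lemmas, the density of $s$ under $\PP_0$ is proportional to $\mu_{R,s}(1)^nF_R(s)^{Bn}$. Hence
\[
\E_0\Big[\prod_i(1+X_i+Y_i)^4;\ s\notin\calg\Big]
\le\frac{C_1^n(\kappa F_*)^{Bn-1}\int F_R}{2s_1c_1^nF_*^{Bn}}
=O\big((C_1\kappa^B/c_1)^n\big).
\]
For a large constant $B$, this is at most $(\lambda/12)^n$. So Lemma~\ref{lem:cover} applies.

\subsubsection*{Reading off the size of a minimum cover}

We show that each task estimates $\tau$ within $4\delta n$. By (F2), this gives $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$.

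(S) The topic assignment of an edge word selects an endpoint of that edge. Every valid $z$ thus gives a vertex cover $S$. By Lemma~\ref{lem:cover}(b), the sampler gives a cover of size at most $\tau+\delta n$ with probability at least $0.1-o(1)$. We repeat and keep the smallest cover.

(M) We have $\sum_iX_i\le G$, and $\E G^2$ is polynomial in $n$. By Cauchy--Schwarz, the exceptional event of Lemma~\ref{lem:cover}(b) contributes $o(1)$ to $\E\sum_iX_i$. Parts (b) and (c) of that lemma give $|\E\sum_iX_i-\tau|\le2\delta n+o(1)$. Since $G$ is independent of $\theta$ and the $X_i$ are linear,
\begin{equation}\label{eq:mean}
\E\sum_iX_i=\E G\cdot\sum_iX_i\big(\E[\theta|w]\big).
\end{equation}
Here $\E G=N/R=O(n)$. An $\ell_1$ error $c$ changes the right side by $O(cn)$, which is at most $\delta n$ for small $c$.

(E) Use the same topic matrix for $w_0$ and $w$. The total masses of~\eqref{eq:lift} give
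\begin{equation}\label{eq:ratio}
\E_0\Pi=\frac{\Gamma(N)}{\Gamma(N_0)}\Big(\frac DR\Big)^{N-N_0}\frac{p(w)}{p(w_0)} .
\end{equation}
Choose $c$ with $2cK\le n$. Estimates of $p(w)$ and $p(w_0)$ then give $\log\E_0\Pi$ within $n$. By Lemma~\ref{lem:cover}(a), they give $\tau$ within $3n/\log(1/\lambda)\le\delta n$. This proves (ii). \qed

\subsection{Useful Lemmas}

\begin{lemma}\label{lem:cover}
\textbf{(Covers from bits)} Let $\delta\in(0,1)$ and $\lambda$ satisfy~\eqref{eq:lambda}. Let $\PP_0$ be a distribution of $s$ and nonnegative pairs $(X_i,Y_i)_{i\le n}$, and let $\calg$ be a set of values of $s$. Assume that the pairs are independent $\lambda^2$-bits given any $s\in\calg$, and that
\[
\E_0\Big[\prod_i(1+X_i+Y_i)^4;\ s\notin\calg\Big]\le(\lambda/12)^n .
\]
Let $\PP\propto\Pi\,\PP_0$. Under $\PP$, let each edge $ij$ independently select $i$ with probability $X_i/(X_i+X_j)$, and $j$ otherwise. Let $o$ denote these choices and $S$ the set of selected vertices. Then:
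\begin{enumerate}
\item[(a)] $|\log\E_0\Pi-\tau\log\lambda|\le2n$;
\item[(b)] $\PP(s\notin\calg\text{ or }|S|>\tau+\delta n)\le4\cdot3^{-n}$;
\item[(c)] $|\E[X_i\,|\,s,o]-\mathbf 1\{i\in S\}|\le\delta$ whenever $s\in\calg$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $s\in\calg$ and put $\omega_i(d)=\E_0[X_i^d(\lambda X_i+Y_i)\,|\,s]$. The bit property gives
\[
|\omega_i(0)-\tfrac{1+\lambda}2|\le2\lambda^2,\qquad|\omega_i(d)-\tfrac\lambda2|\le2\lambda^2\quad(1\le d\le4).
\]
In particular $\omega_i(0)\in[1/4,1]$, and $\omega_i(d)\in[\lambda/4,\lambda]$ for $1\le d\le4$.

Let $d_i$ be the number of edges that select $i$. Expanding~\eqref{eq:Pi} gives $\E_0[\Pi|s]=\sum_o\prod_i\omega_i(d_i)$, and the summands are proportional to $\PP(o|s)$. The summand for $o$ lies between $4^{-n}\lambda^{|S|}$ and $\lambda^{|S|}$. There are $2^{3n/2}\le3^n$ choices of $o$, each $S$ is a cover, and some $o$ has $|S|=\tau$. So
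\[
4^{-n}\lambda^\tau\le\E_0[\Pi|s]\le3^n\lambda^\tau .
\]

Next, $X_i+X_j\le(1+X_i)(1+X_j)$ gives $\Pi\le\prod_i(1+X_i+Y_i)^4$. The hypothesis therefore implies $\PP_0(\calg)\ge1/2$ and $\E_0[\Pi;s\notin\calg]\le12^{-n}\lambda^\tau$. It follows that
\[
\tfrac12\,4^{-n}\lambda^\tau\le\E_0\Pi\le2\cdot3^n\lambda^\tau,
\]
which proves (a). It also gives $\PP(s\notin\calg)\le2\cdot3^{-n}$ and
\[
\PP(s\in\calg,\ |S|>\tau+\delta n)\le2(12\lambda^\delta)^n\le2\cdot3^{-n},
\]
which proves (b). Finally, $\E[X_i|s,o]=\omega_i(d_i+1)/\omega_i(d_i)$. This is at most $4\lambda$ if $d_i=0$, and within $16\lambda$ of 1 otherwise.
\end{proof}

\begin{lemma}\label{lem:cycle}
\textbf{(Cycle blocks)} Assume~\eqref{eq:violation}. There are a rational $r\in(0,1)$, an integer $m$, and $s_0,c_1,C_1>0$ such that the following holds for all large $R$. Let $\mu_{R,s}$ be the factor of~\eqref{eq:lift} belonging to one cycle block, divided by a suitable constant independent of $s$, and write $\mu_{R,s}(p)=\int p\,\mathrm d\mu_{R,s}$. Then:
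\begin{enumerate}
\item[(a)] for $|s|\le s_0$, we have $\mu_{R,s}(1)\ge c_1$, and $(X,Y)$ is a $\lambda^2$-bit under the normalized $\mu_{R,s}$;
\item[(b)] for all $s\in\R$, we have $\mu_{R,s}((1+X+Y)^4)\le C_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first fix $r,m$ and let $R\to\infty$. Define
\[
W(x)=\prod_j(L_j(x)/c_j)^{c_j}e^{c_j-L_j(x)},
\]
with $W=0$ if some $L_j\le0$. Since $\sum_jL_j=|x|$, the factor of~\eqref{eq:lift} is a constant multiple of
\begin{equation}\label{eq:block}
x_0x_{2m+1}W(x)^R\prod_{j=0}^{2m+1}\frac{f(s+\log x_j)}{x_j}\,\mathrm dx .
\end{equation}

Write $x=x(t)+y$, with $y$ orthogonal to the line. The common kernel of the $L_j$ is exactly the direction of the line. Thus $W$ depends only on $y$. As a function of $y$, it is continuous, decays exponentially, and attains its maximum 1 only at $y=0$. Put $A_R=\int W^R\mathrm dy$. Then $A_R^{1/R}\to1$, and the probability measures $W^R\mathrm dy/A_R$ converge to the point mass at 0. We define $\mu_{R,s}$ by replacing $\mathrm dx$ in~\eqref{eq:block} with $\mathrm dt\,\mathrm dy/A_R$.

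We claim that for every polynomial $p$, uniformly in $s\in\R$,
\begin{equation}\label{eq:limit}
\mu_{R,s}(p(X,Y))\longrightarrow\int_{-1}^1p\big(\tfrac{1+t}2,\tfrac{1-t}2\big)h_s(t)\,\mathrm dt,
\end{equation}
where
\begin{align*}
h_s(t)&=f(s+\log(1+t))\,f(s+\log(1-t))\,\phi_s(t)^m,\\
\phi_s(t)&=f(s+\log(1+rt))\,f(s+\log(1-rt))\,/\,(1-r^2t^2).
\end{align*}
Let $\varepsilon_0=(1-r)/4$. The function $x_0x_{2m+1}|p|W$ is bounded on the positive orthant, and the last product in~\eqref{eq:block} is a probability density for every $s$. So the region $\|y\|>\varepsilon_0$ contributes at most a constant times $(\sup_{\|y\|>\varepsilon_0}W)^{R-1}/A_R$, which tends to 0.

In the region $\|y\|\le\varepsilon_0$, positivity of $x_0$ and $x_{2m+1}$ forces $|t|\le1+\varepsilon_0$. The other coordinates are then at least $(1-r)/2$. The factor $x_0x_{2m+1}$ cancels the two remaining denominators. So the integrand without $W^R$, extended by zero outside the orthant, is bounded uniformly in $s$. Since $f$ is uniformly continuous, for each $t\ne\pm1$ it converges uniformly in $s$ to its value at $y=0$ as $y\to0$. Dominated convergence proves~\eqref{eq:limit}.

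We now choose the parameters. Let $\zeta=\lambda^2/8$. Let $r_0$ be the smallest maximizer of $u\mapsto\rho(1+u)\rho(1-u)$ on $[0,r']$. By~\eqref{eq:violation}, $r_0>0$. Choose a rational $r$ with $r_0<r<\min\{1,r_0/(1-\zeta)\}$. Since $\phi_0(t)=\rho(1+rt)\rho(1-rt)$, we have
\[
\phi_0(r_0/r)>\max_{|t|\le1-\zeta}\phi_0(t).
\]
By continuity, there are $s_0>0$ and a compact interval $I\subset(-1,1)$ of positive length such that
\[
\min_{|s|\le s_0,\ t\in I}\phi_s(t)>\max_{|s|\le s_0,\ |t|\le1-\zeta}\phi_s(t).
\]
The first two factors of $h_s$ are bounded above, and are bounded away from 0 for $|s|\le s_0$ and $t\in I$. So for large $m$, the normalized $h_s$ gives mass at most $\zeta$ to $\{|t|\le1-\zeta\}$ for all $|s|\le s_0$.

The function $h_s$ is even. For $a+b\le5$, the function $u^a(1-u)^b$ is 5-Lipschitz on $[0,1]$ with values in $[0,1]$. Hence $(\frac{1+t}2,\frac{1-t}2)$ is a $4\zeta$-bit under the normalized $h_s$, and $4\zeta=\lambda^2/2$. Finally, $\int h_s$ is bounded away from 0 for $|s|\le s_0$, and $h_s$ is bounded uniformly in $s\in\R$. Both assertions follow from~\eqref{eq:limit}.
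\end{proof}

\begin{lemma}\label{lem:scale}
\textbf{(Scale blocks)} For every $s_0>0$ there are positive rationals $v,v'$ and constants $s_1\in(0,s_0)$, $\kappa\in(0,1)$, $F_*>0$ such that the following holds for all large $R$. Up to a constant independent of $s$, the mass of a scale block in~\eqref{eq:lift} is a function $F_R(s)$ with
\[
F_R\ge F_*\ \text{ for }|s|\le s_1,\qquad F_R\le\kappa F_*\ \text{ for }|s|\ge s_0,\qquad\int F_R\le\max f .
\]
\end{lemma}

\begin{proof}
Let $G_v$ be a gamma variable with shape $Rv$ and rate $R$. The mass is proportional to
\[
F_R(s)=\E f(s+\log G_v)\cdot\E f(s+\log G_{v'}).
\]
Each factor integrates to 1 and is at most $\max f$, which gives the last bound. By uniform continuity of $f$, the function $F_R$ converges uniformly to $F(s)=f(s+\log v)f(s+\log v')$.

First let $\log v$ and $\log v'$ be the smallest and largest maximizers of $f$. Every shift $s\ne0$ moves one of them out of the set of maximizers. Since $F$ vanishes at infinity, $\sup_{|s|\ge s_0}F<F(0)$. This strict inequality persists for nearby rational $v,v'$. Continuity at 0 and uniform convergence give the first two bounds.
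\end{proof}

\section{Proof of Theorem~\ref{thm:slow}}

Let $H$ be the bipartite double cover of a cubic graph whose nontrivial eigenvalues are bounded away from $\pm3$. Such graphs exist with $n\to\infty$, and for a fixed $\kappa\in(0,1)$, every set $A$ of at most $n/4$ vertices on one side has at least $(1+\kappa)|A|$ neighbors~\cite{hoory}. We have $\tau=n/2$, and an automorphism exchanges the two sides $V_1,V_2$. Use the instance of Theorem~\ref{thm:main}(ii) with $\delta\le\kappa/10$, and put
\[
\Delta(z)=|S\cap V_1|-|S\cap V_2| .
\]

Suppose $|\Delta|\le2$ and $|S|\le n/2+\delta n$. The complement of $S$ is an independent set of size between $n/2-\delta n$ and $n/2$. Its smaller side $A$ satisfies $n/4-\delta n/2-1\le|A|\le n/4$. By expansion, the independent set has size at most $n/2-\kappa|A|<n/2-\delta n$, a contradiction. Lemma~\ref{lem:cover}(b) therefore gives $\PP(|\Delta|\le2)\le4\cdot3^{-n}$. By symmetry, each of $\{\Delta>2\}$ and $\{\Delta<-2\}$ has probability at least $1/3$.

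Start from the extended posterior conditioned on $\Delta>2$, and condition on the schedule. The density with respect to the extended posterior stays at most 3 after every step. A discrete update changes $\Delta$ by at most 2, so reaching $\{\Delta<-2\}$ requires a visit to $\{|\Delta|\le2\}$. Within $T$ discrete updates this has probability at most $12T3^{-n}$. The total variation distance is thus at least $1/3-12T3^{-n}$, and $K=O(n)$. \qed

\section{Proof of Theorem~\ref{thm:lda}}

\subsection{The tractable range}

Given $z$, each $\theta_k$ is a ratio of gamma variables. The numerator has shape at least $1/2$, and the denominator has shape at most $N+K$. For all $u,T>0$ this gives
\[
\PP(\theta_k<u\,|\,w)\le2\sqrt{uT}+(N+K)/T .
\]
So for some $u=1/\mathrm{poly}(N,K,1/\varepsilon)$, the simplex $\{\min_k\theta_k\ge u\}$ has posterior mass at least $1-\varepsilon$. On this simplex, $P$ satisfies (F1) with $A=N\log(1/u)$, and $1\le\prod_k\theta_k^{\alpha-1}\le u^{-C}$. Rejection sampling from $P$ completes the proof as in Theorem~\ref{thm:main}(i).

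\subsection{The hard range}

Fix $\delta=\delta_0/4$ and $\lambda$ as in~\eqref{eq:lambda}. Given a cubic graph on $n$ vertices, set
\[
m=n^{\lceil2/\epsilon\rceil},\qquad K=2mn,\qquad R=K^5 .
\]
Then $m(1-\alpha)\ge K^\epsilon/(2n)\ge2$. Each vertex receives the cycle of Section~\ref{sec:demo}: $2m$ topics, and $R$ copies of each form $L_j=(x_j+x_{j+1})/2$. Its outputs are
\[
X=\frac1{2m}\sum_{j\text{ odd}}x_j,\qquad Y=\frac1{2m}\sum_{j\text{ even}}x_j .
\]
These cycles make up $w_0$, and $w$ also contains $\Pi$. In place of~\eqref{eq:lift} we use $P(x)e^{-R|x|}\prod_kx_k^{\alpha-1}\mathrm dx$. Again $x/|x|$ has the posterior distribution, and $G=|x|$ is an independent gamma variable, now with shape $N+K\alpha$ and rate $R$. Under $\PP_0$ the cycles are independent. To apply Lemma~\ref{lem:cover} with constant $s$, it suffices to show that each $(X,Y)$ is a $\lambda^2$-bit.

\paragraph{Tying the topics} Within one cycle, put $y=x/(X+Y)$ and $t=X/(X+Y)$. The variable $X+Y$ is gamma distributed, is independent of $y$, and tends to 1 in every moment. The law of $y$ is a scaled Dirichlet prior reweighted by $W^R$, where $W=\prod_jL_j(y)e^{1-L_j(y)}\le1$.

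Let $\zeta=\lambda^2/12$ and $\kappa=\zeta^3/400$. Let $\mathcal A$ be the event that $|y_i-y_j|\le\kappa$ for all $i,j$ of equal parity. Outside $\mathcal A$, some $|y_{j+2}-y_j|$ exceeds $\kappa/m$, so some $|L_j-1|$ exceeds $\kappa/(4m)$. This gives $W\le\exp(-\kappa^2/(64m^2))$.

On the other hand, $W\ge\exp(-2m^{-3})$ when $\max_j|y_j-1|\le m^{-2}$. This event has prior probability at least $(\alpha/(15m^2))^{2m}$, as one sees by placing all $2m$ gamma weights in $[1,1+m^{-2}]$ and using $\Gamma(\alpha)\le1/\alpha$. Since $\alpha\ge2^{-K}$,
\[
\PP_0(\mathcal A^c)\le\exp\Big(-\frac{R\kappa^2}{64m^2}+\frac{2R}{m^3}+O(K^2)\Big)\longrightarrow0 .
\]

\paragraph{Concentration at the ends} Condition on the line through $y$ with direction $(1,-1,\dots,1,-1)$. Both $W$ and membership in $\mathcal A$ are constant on this line, so $t$ has conditional density proportional to $\prod_jy_j^{\alpha-1}$. On a line in $\mathcal A$, the odd coordinates are within $\kappa$ of $2t$ and the even ones are within $\kappa$ of $2(1-t)$.

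For $t\in[\kappa,2\kappa]$, all coordinates are positive and $y_jy_{j+1}\le10\kappa$. For $t\in[\zeta,1-\zeta]$, we have $y_jy_{j+1}\ge t(1-t)\ge\zeta/2$. The conditional probability of $t\in[\zeta,1-\zeta]$ is therefore at most
\[
\kappa^{-1}(20\kappa/\zeta)^{m(1-\alpha)}\le400\kappa/\zeta^2=\zeta .
\]
Rotating the cycle exchanges $t$ and $1-t$. So $(X,Y)$ is a $(6\zeta+o(1))$-bit, and hence a $\lambda^2$-bit.

\paragraph{The three tasks} The argument for (S) is unchanged. In~\eqref{eq:mean} we now have $\E G=(1+o(1))K$, so the right side is $(1+o(1))n$ times the posterior mean mass of the odd topics. Thus (M) is hard with $c=\delta$. In~\eqref{eq:ratio}, both arguments of $\Gamma$ increase by $K\alpha$. This changes the ratio by a factor $1+o(1)$, since $N_0=KR$ and $N-N_0=5n/2$. Estimates of $p(w)$ and $p(w_0)$ within a factor 2 therefore suffice. \qed

\section{Proof of Theorem~\ref{thm:blr}}

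\paragraph{A double well} Let $\rho_\varsigma$ be the density of $\rho*N(0,\varsigma^2)$. Log-concavity is preserved under weak limits. So there are rationals $\varsigma>0$ and $a$ such that
\[
g(t)=\log\rho_\varsigma(a+t)+\log\rho_\varsigma(a-t)
\]
is not maximal at 0. The function $g$ is even, continuous and bounded above.

The function $\lambda\mapsto\max_t(g(t)-\lambda t^2)$ is convex on $(0,\infty)$, and $-t^2$ is a subgradient for every maximizer $t$. At a small $\lambda$ where it is differentiable, the maximizers are therefore exactly $\pm t_*$ for some $t_*>0$. Let $\delta=\delta_0/2$, and let $\zeta$ be a sufficiently small multiple of $\delta$. Choose a rational $\kappa$ with $\kappa^2/2$ so close to $\lambda$ that all maximizers of $\phi(t)=g(t)-\kappa^2t^2/2$ lie in $\mathcal T=\{t:||t|-t_*|<\zeta t_*\}$.

\paragraph{Encoding a cut} Given a cubic graph $H$ on $n$ vertices and positive integers $m,J$, use $2mn$ coefficients $b=(b^\pm_{il})$ and put
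\[
Q(b,t)=\sum_{i=1}^n\sum_{l=1}^m\Big[\frac{(b^+_{il}-a-t_i)^2+(b^-_{il}-a+t_i)^2}{\varsigma^2}+\kappa^2t_i^2\Big]+J\sum_{ij\in E(H)}(t_i+t_j)^2 .
\]
Consider the distribution proportional to $e^{-Q/2}\rho^{\otimes2mn}(\mathrm db)\,\mathrm dt$. Its $t$-marginal is $\pi_m^{\otimes n}$ reweighted by $\exp(-\frac J2\sum_{ij}(t_i+t_j)^2)$, where $\pi_m\propto e^{m\phi}$ is even and $p_m:=\pi_m(\mathcal T^c)\to0$.

Let $U$ be the minimum number of uncut edges, and let $C$ denote an absolute constant. We compare three unnormalized weights.
\begin{itemize}
\item Vectors in $\mathcal T^n$ whose signs form a maximum cut have total weight at least $((1-p_m)/2)^ne^{-2Jt_*^2(U+C\zeta n)}$.
\item Vectors with more than $\zeta n$ coordinates outside $\mathcal T$ have total weight at most $2^np_m^{\zeta n}$.
\item Among the other vectors, those whose signs leave more than $U+\delta n$ edges uncut have total weight at most $e^{-2Jt_*^2(U+\delta n-C\zeta n)}$.
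\end{itemize}
Choose a large constant $J$, and then a large constant $m$. The last two events then have probability $o(1)$.

Given $b$, the vector $t$ is Gaussian with covariance at most $\varsigma^2I/(2m)$. Its mean $\hat t(b)$ is an explicit 1-Lipschitz affine function. So $\|t-\hat t(b)\|^2\le\varsigma^2n/m$ with probability $1-o(1)$. For large $m$ and any $b'$ within distance 1 of $b$, the signs of $\hat t(b')$ and $t$ then differ in at most $2\zeta n$ places. The resulting cut leaves at most $U+\delta n+6\zeta n\le U+\delta_0n$ edges uncut. By (F2), it remains to realize the $b$-marginal as a BLR posterior within total variation $o(1)$.

\paragraph{Passing to logistic regression} The function $Q$ is a sum of $O(n)$ squares of rational affine functions. Orthogonal projection gives $\min_tQ=\|Ab-y\|^2$, where $A,y$ are rational, computable in polynomial time, and have $O(n)$ rows. The $b$-marginal is proportional to $e^{-\|Ab-y\|^2/2}\rho^{\otimes2mn}(\mathrm db)$. Since $\min_tQ\le Q(b,0)$, this measure has mass at least $e^{-O(n)}$, and $\|y\|^2=O(n)$.

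Let $M=n^3$. For row $A_j$, create $4M^2$ observations with covariate $A_j/M$, of which $2M^2+\lfloor My_j\rfloor$ have label 1. Up to a constant, their log-likelihood as a function of $u=A_jb$ is
\[
\lfloor My_j\rfloor u/M-4M^2\log\cosh(u/(2M))-y_j^2/2 .
\]
For $|u|\le n$, this equals $-(u-y_j)^2/2+O(n^{-2})$. By concavity, both functions are at most $-n^2/4$ for $|u|>n$. The two likelihoods therefore agree within a factor $1+O(1/n)$, except on a set where both are $O(e^{-n^2/4})$. The posteriors are within total variation $o(1)$. \qed

\section{Proof of Theorem~\ref{thm:ctm}}

\paragraph{The model} A topic is a pair $(e,u)$ of a triple $e\subset\{1,\dots,n\}$ and signs $u\in\{\pm1\}^e$, so $K=8\binom n3$. It emits the word $(e,\prod_{i\in e}u_i)$ with probability $1-\nu$, and the word with the opposite sign otherwise. Let
\[
\eta_{(e,u)}=\sum_{i\in e}u_ig_i,\qquad g\sim N(0,I_n),\qquad N=\lceil n^{1.3}\rceil .
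\]
The covariance of $\eta$ has entries in $[-3,3]$, and we add $K^{-4}I$ to obtain $\Sigma$. With probability $1-o(1)$, this changes every $\eta_k$ by at most $1/K$. It thus changes the law of $(z,w)$ by $O(N/K)+o(1)=o(1)$ in total variation, and we may ignore it.

Given $g$, a word has triple $e$ with probability proportional to $\prod_{i\in e}\cosh g_i$. Given $g$ and $e$, the signs $u_i$ of its topic are independent with means $\tanh g_i$. With probability $1-o(1)$ we have $\max_i\cosh g_i=n^{o(1)}$.

\paragraph{Simulating a document} Given noisy equations for $\sigma$, draw $a_1,\dots,a_n$ as absolute values of independent standard Gaussians. Then $g_i=\sigma_ia_i$ defines a standard Gaussian vector. Keep an equation on $e$ with probability $\prod_{i\in e}\cosh a_i/\max_j\cosh^3a_j$, and flip its sign with probability $(1-\prod_{i\in e}\tanh a_i)/2$. Given $g$, the kept equations are independent words of the model. With probability $1-o(1)$, half of the $n^{1.4}$ equations suffice to produce $N$ words.

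\paragraph{Two estimates of the secret} Let $\hat\sigma(w)$ maximize, over $v\in\{\pm1\}^n$, the average of $b\prod_{i\in e}v_i$ over the words $(e,b)$ of $w$. We use it only in the analysis. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ this average equals
\[
(1-2\nu)\Big(\frac{\sum_iv_i\sinh g_i}{\sum_i\cosh g_i}\Big)^3+o(1)
\]
uniformly in $v$. Comparing with $v=\sigma$ gives $\sum_{i:\hat\sigma_i\ne\sigma_i}|\sinh g_i|=o(n)$. The empirical distribution of the $g_i$ converges to a law with no atom at 0. So $\hat\sigma(w)$ and $\sigma$ differ in $o(n)$ places.

Next, let $\tilde\sigma_i(z)$ be the majority of the signs $u_i$ among the assigned topics whose triple contains $i$. With probability $1-o(1)$, every $i$ occurs $n^{0.3-o(1)}$ times, and the majority equals $\sigma_i$ whenever $|g_i|\ge n^{-0.1}$. So $\tilde\sigma(z)$ and $\sigma$ also differ in $o(n)$ places.

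\paragraph{Recovering the secret} For a suitable $\varepsilon_n\to0$, the event that $\tilde\sigma(z)$ and $\hat\sigma(w)$ differ in at most $\varepsilon_nn$ places has probability $1-o(1)$. This event depends only on $(z,w)$. If the sampler in the theorem existed, the event would hold for $(z',w)$ with probability at least $0.1-o(1)$. The computable vector $\tilde\sigma(z')$ would then differ from $\sigma$ in $o(n)$ places.

Each unused equation $(\{i,j,k\},b)$ gives a vote $b\tilde\sigma_j\tilde\sigma_k$ for $\sigma_i$, which is correct with probability $1-\nu-o(1)$. Every $i$ receives of order $n^{0.4}$ independent votes, so majority voting recovers all of $\sigma$ with probability $1-o(1)$. This contradicts the noisy 3-XOR assumption. \qed

\end{document}
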